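# The Rank of the Path Jacobian as a Trace

Claude

*Autonomous unpublished manuscript*

## Abstract

Neyshabur, Tomioka, Salakhutdinov and Srebro showed that the path Jacobian of a feedforward network generically has rank equal to the number of edges minus the number of internal nodes. We prove this for every directed acyclic graph by writing down one identity between paths and taking its trace. Each edge contributes $+1$ and each internal node contributes $-1$.

## 1 Introduction

A ReLU network has more weights than degrees of freedom, since a positive factor can be moved from the incoming to the outgoing weights of any internal node. To decide whether other redundancies exist, Neyshabur et al. (2016) study the products of the weights along input-output paths. Their main structural result, Theorem 4, says that the Jacobian of these products generically has rank $|E|-|V_{\rm internal}|$. Thus passing from weights to path products loses exactly one dimension per internal node.

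In this paper we give a simpler proof of that theorem. We fix a reference path through each edge and through each node. Every path then equals the sum of the reference paths of its edges, minus those of its internal nodes, and the trace of this identity is the rank formula (Section 3). The proof uses no induction, checks no linear independence, and does not treat the upper and lower bounds separately. We then deduce the null space of the Jacobian and its rank at the exceptional weights (Section 4).

### Related Works

Neyshabur et al. (2016) state the theorem for general graphs and prove it for fully connected layered ones, counting independent paths layer by layer. Meng et al. (2019) obtain the same count and use a basis of paths for optimization. For general graphs, Marcotte et al. (2025) prove matching bounds, taking the lower one from a theorem of Gleiss et al. (2003) on cycles in strongly connected digraphs. Verbockhaven (2026) gives a self-contained proof by induction on the internal nodes, with row and column operations at each step. In graph theory the count is a form of the cyclomatic number, which McCabe (1976) used to count independent paths in a program.

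The shortest earlier route we know is the classical argument by node potentials. A version of it is used by Stock and Gribonval (2021) to recover rescalings from path products; see also Lebeurrier et al. (2026) for rescalings on general graphs. We compare with it in Section 3.2.

Our ingredients have precedents. The reduction to a zero-one matrix is that of Neyshabur et al., and identity (2) below extends their relation among four paths. Extending an edge to a full path is how path bases are usually built, for example by Meng et al. and by Matuschke (2022, Lemma 15). Computing a dimension as a trace is a standard device, familiar from character theory and from proofs of Foster's (1949) theorem on electrical networks. What we add is the observation that the trace of (2) gives the whole theorem. We are not aware of an earlier proof of this form.

## 2 Networks and Paths

Let $G=(V,E)$ be a finite directed acyclic graph. Isolated nodes play no role and are discarded. The *inputs* are the nodes with no incoming edge, including any bias node. The *outputs* are the nodes with no outgoing edge. The remaining nodes form $V_{\rm internal}$.

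Let $\Pi$ be the set of directed paths from an input to an output. For weights $\mathbf w\in\mathbb R^E$, the path products and the *path Jacobian* are
$$
\pi_p(\mathbf w)=\prod_{e\in p}w_e,
\qquad
J(\mathbf w)=\left(\frac{\partial \pi_p(\mathbf w)}{\partial w_e}\right)_{p\in\Pi,\ e\in E}.
$$

We identify each directed path, and each single edge, with its indicator vector in $\mathbb R^E$. Since $G$ is acyclic, a concatenation of directed paths is again a path, and its vector is the sum of theirs. For $y\in\mathbb R^E$, write $y[e]$ for the coordinate at the edge $e$, and $y[v]$ for the sum of the coordinates on the edges leaving the node $v$. For $p\in\Pi$ and internal $v$, the number $p[v]$ is therefore $1$ if $p$ visits $v$ and $0$ otherwise.

We use one elementary fact about traces. If $\lambda$ is a linear functional on a finite-dimensional space $U$ and $q\in U$, then the map $y\mapsto\lambda(y)\,q$ on $U$ has trace $\lambda(q)$. Indeed, in any basis its matrix is the column $q$ times the row $\lambda$.

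## 3 The Rank of the Path Jacobian

### 3.1 A trace identity

**Theorem 1** (Neyshabur et al., 2016, Theorem 4). *Whenever all weights are nonzero, and hence outside a set of Lebesgue measure zero,*
$$
\operatorname{rank}J(\mathbf w)=|E|-|V_{\rm internal}|.
$$

*Proof.* The $(p,e)$ entry of $J(\mathbf w)$ is $\pi_p(\mathbf w)\,p[e]/w_e$. Scaling rows and columns by nonzero numbers shows that its rank is the dimension of $U=\operatorname{Span}\Pi$.

For each node $v$, choose any path $a_v$ from an input to $v$ and any path $b_v$ from $v$ to an output. Thus $a_v=0$ at inputs and $b_v=0$ at outputs. This gives a member of $\Pi$ through each node $v$ and through each edge $e=(u\to v)$:
$$
q_v=a_v+b_v,\qquad q_e=a_u+e+b_v .
$$
Along any path $p=(v_0\to\dots\to v_k)$ in $\Pi$, since $a_{v_0}=b_{v_k}=0$,
$$
\sum_{e\in p}q_e
=p+\sum_{i=0}^{k-1}a_{v_i}+\sum_{i=1}^{k}b_{v_i}
=p+\sum_{i=1}^{k-1}q_{v_i}. \tag{1}
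$$
In other words,
$$
y=\sum_{e\in E}y[e]\,q_e-\sum_{v\in V_{\rm internal}}y[v]\,q_v \tag{2}
$$
for every $y\in\Pi$, and by linearity for every $y\in U$. Each term of (2) is a linear map from $U$ to $U$. Taking traces,
$$
\dim U=\sum_{e\in E}q_e[e]-\sum_{v\in V_{\rm internal}}q_v[v]=|E|-|V_{\rm internal}|. \qquad\blacksquare
$$

For example, take a single internal node $v$ with incoming edges $1,2$ and outgoing edges $3,4$. Write $p_{ij}$ for the path using edges $i$ and $j$, and let $a_v$ be edge $1$ and $b_v$ be edge $3$. Then (2) reads
$$
y=y[1]\,p_{13}+y[2]\,p_{23}+y[3]\,p_{13}+y[4]\,p_{14}-y[v]\,p_{13}.
$$
At $y=p_{24}$ this is the relation $p_{24}=p_{23}+p_{14}-p_{13}$. Its trace is $1+1+1+1-1=3$. The reference paths may repeat or be linearly dependent, and the choices at different nodes need not be compatible.

The proof also covers the setting of Verbockhaven (2026), where further non-input nodes may be declared outputs although they have outgoing edges. Choose $b_v=0$ at every output, and let the second sum in (2) run over all non-input nodes. Equation (1) is unchanged. Each added term has trace $q_v[v]=0$, because $q_v$ ends at $v$.

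### 3.2 Comparison with earlier proofs

Table 1 lists what each approach must establish once the weights have been scaled away.

| Approach | What is established |
|---|---|
| Induction (Neyshabur et al.; Verbockhaven) | A base case, and the exact change of rank at each layer or node |
| Cycles (Marcotte et al.) | An upper bound, and a lower bound through an external rank theorem |
| Path basis (Meng et al.; Matuschke) | A compatible choice of paths, their independence, and that they span |
| Potentials | An isomorphism between $U^\perp$ and $\mathbb R^{V_{\rm internal}}$ |
| Trace (this paper) | The sum (1) |

*Table 1: Routes to the rank formula.*

The potential argument comes closest. It assigns to $c\in U^\perp$ the potential $t_v=\langle c,a_v\rangle$, which vanishes at inputs and outputs. One then checks three things: $c$ is the difference of its potential across each edge, every such potential difference lies in $U^\perp$, and distinct potentials have distinct differences. Rank-nullity finishes the proof. The trace proof keeps one cancellation along a path, comparable to the second check, and needs neither of the other two nor the passage to $U^\perp$. In exchange, it does not select a basis of paths, and it uses that the scalars have characteristic zero. Neither point affects the theorem.

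## 4 Consequences for Invariances

For an internal node $v$, let $\mathbf r_v\in\mathbb R^E$ equal $w_e$ on the edges entering $v$, $-w_e$ on the edges leaving $v$, and zero elsewhere. This is the direction in which rescaling at $v$ moves the weights. These directions account for the entire null space (the proofs for this section are in Appendix A).

**Corollary 2.** *If all weights are nonzero, the vectors $\mathbf r_v$, $v\in V_{\rm internal}$, form a basis of the null space of $J(\mathbf w)$.*

Theorem 1 also determines the rank when some weights vanish. Let $E_{\mathbf w}$ and $I_{\mathbf w}$ be the sets of edges and of internal nodes that lie on some $p\in\Pi$ with $\pi_p(\mathbf w)\neq0$. Let $Z_{\mathbf w}$ be the set of edges that occur as the only zero-weight edge of some $p\in\Pi$.

**Corollary 3.** *For every $\mathbf w\in\mathbb R^E$,*
$$
\operatorname{rank}J(\mathbf w)=|E_{\mathbf w}|-|I_{\mathbf w}|+|Z_{\mathbf w}|.
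$$

In the example of Section 3.1, setting $w_1=0$ and keeping the other weights nonzero gives rank $3-1+1=3$. Setting $w_2=0$ as well gives rank $0-0+2=2$.

## 5 Conclusion

We wrote the identity map on the span of the paths as a signed sum of maps of trace one, with a positive term for each edge and a negative term for each internal node. This proves the rank formula for every feedforward architecture, including those with biases and skip connections.

## A Proofs

*Proof of Corollary 2.* We need only the first check of the potential argument. Suppose $J(\mathbf w)\Delta=0$ and put $c[e]=\Delta[e]/w_e$. Row $p$ of this equation is $\pi_p(\mathbf w)\langle c,p\rangle=0$, so $c$ is orthogonal to $\Pi$.

Set $t_v=\langle c,a_v\rangle$. This vanishes at inputs, where $a_v=0$, and at outputs, where $a_v\in\Pi$. For $e=(u\to v)$, pairing $c$ with $q_e-q_v=a_u+e-a_v$ gives $c[e]=t_v-t_u$. Hence
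$$
\Delta=\sum_{v\in V_{\rm internal}}t_v\,\mathbf r_v .
$$
The null space is thus contained in the span of these $|V_{\rm internal}|$ vectors. By Theorem 1 it has dimension $|V_{\rm internal}|$, so they form a basis of it. $\blacksquare$

*Proof of Corollary 3.* Sort the rows of $J(\mathbf w)$ by the number of zero weights on the corresponding path.

A path with two or more zero weights gives a zero row. A path whose only zero weight is on $e$ gives a nonzero multiple of the unit vector $e$. These rows together span $\mathbb R^{Z_{\mathbf w}}$.

The paths with no zero weight have as their union a subgraph $G_{\mathbf w}$ with edge set $E_{\mathbf w}$. Every node of $I_{\mathbf w}$ has an incoming and an outgoing edge in $G_{\mathbf w}$, and the other nodes of $G_{\mathbf w}$ are inputs or outputs of $G$. So the internal nodes of $G_{\mathbf w}$ are $I_{\mathbf w}$, and its input-output paths are exactly the members of $\Pi$ with no zero weight. Their rows form the path Jacobian of $G_{\mathbf w}$, padded with zero columns. By Theorem 1 they span a subspace of $\mathbb R^{E_{\mathbf w}}$ of dimension $|E_{\mathbf w}|-|I_{\mathbf w}|$.

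Since $E_{\mathbf w}$ and $Z_{\mathbf w}$ are disjoint, the two dimensions add. $\blacksquare$
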